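\documentclass{amsart}

\usepackage{amsmath,amssymb,mathtools,url,booktabs}

\newcommand{\re}{\mathbb{R}}
\newcommand{\Dt}{\Delta}
\newcommand{\st}{\mathrm{s.t.}}
\newcommand{\sw}{\operatorname{sw}}
\newcommand{\pw}{\mathsf{p}}
\newcommand{\tw}{\mathsf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{Example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A Shapley--Folkman Theorem for Overlapping Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper bounds the duality gap of nonconvex sparse optimization with $r$ dense linear constraints. The blocks of variables may overlap, so the Shapley--Folkman theorem does not apply. We prove that the gap is at most $3r-1$ times a weighted pathwidth of the blocks, whatever the number of variables. The factor cannot be lowered below $2r$. Conversely, a class of sparsity patterns has bounded gaps only if it has bounded pathwidth. For patterns of bounded treewidth, we determine the worst-case gap up to a constant factor. For banded problems whose block Hessians lie between $-\mu I$ and $LI$, its order is $r\sqrt{\mu L}$. Under the running intersection property, these gaps are the limiting errors of sparse Moment-SOS relaxations. The main tool is a Lyapunov-type convexity theorem with at most $3r-1$ switches.
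\end{abstract}

\keywords{sparse polynomial optimization, duality gap, Shapley--Folkman theorem, pathwidth, Moment-SOS relaxation}
\subjclass[2020]{90C23, 90C26, 90C46, 05C83, 28B05}

\maketitle

\section{Introduction}

Let $\Dt_1,\ldots,\Dt_m$ be nonempty subsets of $[n]\coloneqq\{1,\ldots,n\}$ that cover $[n]$. We call them {\it blocks}, and we call $\Dt=(\Dt_1,\ldots,\Dt_m)$ a {\it pattern}. Our subject is the problem
\begin{equation}\label{eq:pop}
\left\{\begin{array}{cl}
\min & f(x)\coloneqq f_1(x_{\Dt_1})+\cdots+f_m(x_{\Dt_m})\\
\st & Ax=b,\ Cx\ge d,\ x\in X\coloneqq[0,1]^n,
\end{array}\right.
\end{equation}
where $f_i$ is a polynomial, or more generally a continuous function, in the variables $x_{\Dt_i}=(x_j)_{j\in\Dt_i}$. The matrices $A$ and $C$ are arbitrary and have $r\ge1$ rows in total. The feasible set $K$ is assumed to be nonempty, and $f_{min}$ is the minimum value. Any bounded polyhedron in the nonnegative orthant takes this form after the variables are scaled.

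Sparse Moment-SOS relaxations \cite{Las06,WKKM06} traditionally require each constraint to involve a single block. Zhong, Zhou, Nie and Tang \cite{ZZNT26} recently proposed relaxations that allow dense linear constraints. These constraints receive scalar multipliers, so the semidefinite blocks stay small. The relaxations are tight when the $f_i$ are cop-SOS convex \cite[Theorem~4.4]{ZZNT26}. For nonconvex $f_i$, no relaxation of this kind can do better than the {\it Lagrangian bound}
\begin{equation}\label{eq:lag}
f_{lag}\coloneqq\sup_{y,\ y'\ge0}\ \min_{x\in X}\ \big\{f(x)-y^T(Ax-b)-y'^T(Cx-d)\big\}.
\end{equation}
This bound can be smaller than $f_{min}$. Convergence to $f_{min}$ can be restored by lifting the problem \cite{Restore26}. We ask how much is lost without a lift: how large can the gap $f_{min}-f_{lag}$ be, and how does it depend on the pattern?

For disjoint blocks the answer is classical. The Shapley--Folkman theorem \cite{Starr69} bounds the gap by about $r$ times the nonconvexity of one block, independently of $m$. This is due to Aubin and Ekeland \cite{AE76}; we refer to \cite{BT20,DX26,DTA24,KCA17,UB16} for refinements and algorithms. These results use that the image of a separable problem is a Minkowski sum, which fails once the blocks overlap. Their conclusion can fail too. We will see that the gap is unbounded for one constraint and small blocks arranged in a binary tree.

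The closest earlier idea that we know comes from combinatorial optimization. Grandoni, Ravi, Singh and Zenklusen \cite{GRSZ14} meet $r$ budgets in a matching problem by patching $r+1$ matchings, two at a time, with the splitting theorem of Stromquist and Woodall \cite{SW85}. For a chain of blocks, that method gives a bound of order $r^2$. We treat all the solutions at once and obtain the linear order of the separable case.

\medskip\noindent
{\bf Contributions.}
The {\it block graph} $H$ of $\Dt$ has vertex set $[m]$, and two blocks are adjacent if they intersect. Write $\pw(G)$ and $\tw(G)$ for the pathwidth and the treewidth of a graph $G$, each increased by one. Let $\Gamma_r(\Dt)$ be the supremum of $f_{min}-f_{lag}$ over all problems \eqref{eq:pop} with pattern $\Dt$, with $r$ rows, and with polynomials satisfying $0\le f_i\le1$ on $X$. Put
\begin{equation}\label{eq:Pi}
\Pi_r(H)\coloneqq\min_{Z\subseteq[m]}\big\{|Z|+r\,\pw(H-Z)\big\}.
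\end{equation}
We prove the following.

\begin{itemize}
\item The gap has a bound that does not depend on $m$, $n$, the degrees, or the entries of $A$ and $C$. In particular, $\Gamma_r(\Dt)\le(3r-1)\pw(H)$. The factor $3r-1$ is optimal for $r=1$, and within a ratio $3/2$ of optimal for all $r$. See Theorem~\ref{thm:gap} and Example~\ref{ex:two}.

\item For a banded pattern of width $w$ with $-\mu I\preceq\nabla^2f_i\preceq LI$ and $\mu\le L$, the gap is at most $18rw^2\sqrt{\mu L}$. So tightness for convex blocks is stable, uniformly in the size of the problem. The dependence on $r$, $\mu$ and $L$ is optimal. See Theorem~\ref{thm:smooth} and Example~\ref{ex:wall}.

\item For every pattern and every $r$,
\[
\frac{\Pi_r(H)}{\min\{13\,\tw(H),\ 8(1+\log_2m)\}}\ \le\ \Gamma_r(\Dt)\ \le\ 3\,\Pi_r(H).
\]
A class of patterns has a bound on the gap that is independent of size if and only if it has bounded pathwidth. See Theorem~\ref{thm:worst} and Corollary~\ref{cor:iff}.
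\end{itemize}

Section~\ref{sec:pre} collects the background and relates $f_{lag}$ to the sparse relaxations. Section~\ref{sec:gap} proves the general bound, and Section~\ref{sec:smooth} treats nearly convex blocks. Section~\ref{sec:worst} studies the worst case for a given pattern. Examples are in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\noindent{\it Notation.}
The probability simplex in $\re^N$ is $\Lambda_N$, and $|\cdot|$ is the Euclidean norm of a vector or the size of a set. Vectors of zeros and of ones are $\zero$ and $\one$. The $r\times n$ matrix obtained by stacking $A$ and $C$ is $M$, with columns $M_1,\ldots,M_n$. We write $f_i(x)$ for $f_i(x_{\Dt_i})$. A {\it step function} $u$ on an interval is right-continuous and piecewise constant with finitely many jumps. Its jumps in the interior of the interval are called {\it switches}, and $\sw(u)$ is their number.

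\subsection{The Lagrangian bound and sparse relaxations}

Let $Q_{i,k}$ be the set of polynomials
\[
\sigma_0+\sum_{j\in\Dt_i}\big(x_j\sigma_j+(1-x_j^2)\sigma_j'\big),
\]
where $\sigma_0,\sigma_j,\sigma_j'$ are sums of squares in $x_{\Dt_i}$ and every term has degree at most $2k$. For polynomial $f_i$, let $f_k^{spa}$ be the supremum of all $\gamma$ such that
\begin{equation}\label{eq:sos}
f-y^T(Ax-b)-y'^T(Cx-d)-\gamma\ \in\ Q_{1,k}+\cdots+Q_{m,k}
\end{equation}
for some $y$ and some $y'\ge0$. This is the SOS relaxation of \cite{ZZNT26}, strengthened by the generators $1-x_j^2$. The pattern has the {\it running intersection property} (RIP) if there is a tree on $[m]$ in which, for each $j$, the blocks containing $j$ form a subtree. The next facts are standard.

\begin{prop}\label{prop:lag}
(i) There are $N\le r+1$ points $x^1,\ldots,x^N\in X$ and $\lambda\in\Lambda_N$ such that
\begin{equation}\label{eq:mix}
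\bar x\coloneqq\sum_\nu\lambda_\nu x^\nu\in K,\qquad \sum_\nu\lambda_\nu f(x^\nu)=f_{lag}.
\end{equation}
No finite mixture of points of $X$ with mean in $K$ has a smaller average value of $f$.

(ii) For polynomial $f_i$, we have $f_k^{spa}\le f_{lag}$ for all $k$. Under the RIP, $f_k^{spa}\to f_{lag}$ as $k\to\infty$.
\end{prop}

\begin{proof}
(i) The convex hull of $\{(x,f(x)):x\in X\}$ is compact. By the minimax theorem, $f_{lag}$ is the least $v$ such that this hull contains a point $(\bar x,v)$ with $\bar x\in K$. Fix the points of an optimal mixture and minimize over the weights, keeping $M\bar x$ fixed. This linear program has $r+1$ equations, so it has a solution with at most $r+1$ nonzero weights.

(ii) The right side of \eqref{eq:sos} is nonnegative on $X$, which gives the inequality. If $\gamma<f_{lag}$, the left side is positive on $X$ for suitable multipliers, and it is a sum of polynomials in single blocks. Under the RIP, every such polynomial lies in $\sum_iQ_{i,k}$ for large $k$, by the sparse Positivstellensatz \cite{GNS07,Las06}.
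\end{proof}

Thus every result below on $f_{min}-f_{lag}$ is, under the RIP, a result on the limiting error of \eqref{eq:sos}. The lower bounds hold at every order $k$, with or without the RIP.

\subsection{Two topological theorems}

The {\it Hobby--Rice theorem} \cite{HR65} says that for every integrable $a:[0,1]\to\re^r$ there is a step function $\sigma:[0,1]\to\{\pm1\}$ with $\sw(\sigma)\le r$ and $\int\sigma a=0$. We use the {\it KKM lemma} \cite{KKM29} in the following form. If closed sets $F_1,\ldots,F_r$ cover $\Lambda_r$, and $F_p$ contains no point whose $p$th coordinate is zero, then $F_1\cap\cdots\cap F_r\ne\emptyset$.

\subsection{Pathwidth and treewidth}

A {\it tree decomposition} of a graph $G$ assigns sets of vertices, called bags, to the nodes of a tree. Each edge lies in some bag, and the bags containing a given vertex form a nonempty subtree. Every clique then lies in some bag. The least possible size of the largest bag is $\tw(G)$. If the tree must be a path, we get {\it path decompositions} and the number $\pw(G)$. Both numbers are zero for the empty graph. We use four known facts about a nonempty graph $G$ with $|G|$ vertices.

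\begin{enumerate}
\item[(G1)] One can delete at most $\tw(G)$ vertices so that each remaining component has at most $|G|/2$ vertices \cite[Chap.~11]{FG06}. By recursion, $\pw(G)\le\tw(G)(1+\log_2|G|)$.

\item[(G2)] Suppose that for every vertex set $S$ one can delete at most $s$ vertices so that each remaining component contains at most $|S|/2$ vertices of $S$. Then $\tw(G)\le3s+1$ \cite[Chap.~11]{FG06}.

\item[(G3)] If a family of connected subgraphs of $G$ has no $r$ vertex-disjoint members, then some set of at most $(r-1)\tw(G)$ vertices meets all its members \cite{RS86}.

\item[(G4)] If $h\ge1$ is an integer and $\pw(G)\ge\tw(G)h+3$, then $G$ contains a subdivision of the complete binary tree of height $h+1$ \cite{GJNW23}.
\end{enumerate}

\section{The bound on the duality gap}\label{sec:gap}

In this section, $\delta_i$ is any number such that $f_i$, minus some linear function of $x_{\Dt_i}$, takes its values on $X$ in an interval of length $\delta_i$.

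\begin{thm}\label{thm:gap}
Let $Z\subseteq[m]$ and $\rho\ge0$. Suppose $H-Z$ has a path decomposition in which every bag $B$ satisfies $\sum_{i\in B}\delta_i\le\rho$. Then
\[
f_{min}-f_{lag}\ \le\ (3r-1)\rho+\sum_{i\in Z}\delta_i .
\]
\end{thm}

To prove it, we sweep through the variables and copy them from one of the points $x^\nu$ in \eqref{eq:mix}, changing $\nu$ from time to time. Each change costs at most $\rho$. The next theorem shows that the constraints can be met exactly with few changes.

\begin{thm}\label{thm:switch}
Let $T\subseteq\re$ be an interval, and let $a_\nu:T\to\re^r$ and $c_\nu:T\to\re$ be integrable for $\nu\in[N]$. For all $\lambda\in\Lambda_N$ and $\rho>0$, there is a step function $u:T\to[N]$ such that
\begin{align}
\int_Ta_{u(t)}(t)\,dt&=\sum_\nu\lambda_\nu\int_Ta_\nu,\label{eq:sw1}\\
\int_Tc_{u(t)}(t)\,dt+\rho\,\sw(u)&\le\sum_\nu\lambda_\nu\int_Tc_\nu+(3r-1)\rho.\label{eq:sw2}
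\end{align}
In particular, \eqref{eq:sw1} has a solution with at most $3r-1$ switches.
\end{thm}

We remark that Lyapunov's convexity theorem gives a measurable solution of \eqref{eq:sw1}, with no bound on the switches. For $N=2$, the bound $2r$ goes back to \cite{SW85}. A related special case is the division of an interval among $N$ agents with unequal entitlements. Crew, Narayanan and Spirkl \cite{CNS20} showed that $3N-4$ cuts suffice to give each agent at least its share. Theorem~\ref{thm:switch} allows arbitrary vector integrands, and its bound does not depend on $N$.

The proof has two steps. The first uses $r-1$ switches to reduce the mixture to two indices at each time.

\begin{lem}\label{lem:two}
In the setting of Theorem~\ref{thm:switch}, let $T=[0,1]$ and let all $a_\nu,c_\nu$ be bounded. Put $z=\sum_\nu\lambda_\nu\int a_\nu$ and $\gamma=\sum_\nu\lambda_\nu\int c_\nu$. Then there are a partition of $T$ into intervals $I_1,\ldots,I_r$, possibly degenerate, and vectors $\theta_1,\ldots,\theta_r\in\Lambda_N$, each with at most two nonzero entries, such that
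\[
\sum_{p,\nu}\theta_{p\nu}\int_{I_p}a_\nu=z,\qquad
\sum_{p,\nu}\theta_{p\nu}\int_{I_p}c_\nu\le\gamma.
\]
\end{lem}

\begin{proof}
For $\tau\in\Lambda_r$, let $I_1(\tau),\ldots,I_r(\tau)$ be consecutive intervals of lengths $\tau_1,\ldots,\tau_r$. Let $a_{p\nu}(\tau)$ and $c_{p\nu}(\tau)$ be the integrals of $a_\nu$ and $c_\nu$ over $I_p(\tau)$. They are Lipschitz in $\tau$. Fix $\eps>0$. For $e\in(0,\eps)^{r\times N}$ and $y\in\re^r$, define
\[
\varphi_{p\nu}(\tau,y)\coloneqq c_{p\nu}(\tau)+y^Ta_{p\nu}(\tau)+e_{p\nu}.
\]
We choose $e$ with distinct entries and with the following property:
\begin{enumerate}
\item[($*$)] there is no $(\tau,y)$ such that, for every $p\in[r]$, three of the numbers $\varphi_{p1}(\tau,y),\ldots,\varphi_{pN}(\tau,y)$ are equal.
\end{enumerate}
Almost every $e$ works. Indeed, fix three distinct indices for each $p$. The resulting $2r$ equations say that the image of $e$ under a linear surjection onto $\re^{2r}$ lies in the range of a fixed locally Lipschitz map $\Lambda_r\times\re^r\to\re^{2r}$. The domain of this map has dimension $2r-1$, so its range is a null set.

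For each $\tau$, minimize the convex function
\[
\Phi_\tau(\theta)\coloneqq\sum_{p,\nu}\theta_{p\nu}\big(c_{p\nu}(\tau)+e_{p\nu}\big)+\frac{|R_\tau(\theta)|^2}{2\eps},
\qquad R_\tau(\theta)\coloneqq\sum_{p,\nu}\theta_{p\nu}a_{p\nu}(\tau)-z,
\]
over $\theta\in(\Lambda_N)^r$. Since $|\cdot|^2$ is strictly convex, $y(\tau)\coloneqq R_\tau(\theta)/\eps$ is the same for all minimizers $\theta$. Limits of minimizers are minimizers, so $y(\tau)$ is continuous by compactness. At a minimizer, $\partial\Phi_\tau/\partial\theta_{p\nu}=\varphi_{p\nu}(\tau,y(\tau))$. Hence $\theta_p$ is supported on the indices that minimize $\nu\mapsto\varphi_{p\nu}(\tau,y(\tau))$.

Let $F_p$ be the set of $\tau$ for which at least three indices attain this minimum. It is closed. If $\tau_p=0$, then the numbers $\varphi_{p\nu}=e_{p\nu}$ are distinct, so $\tau\notin F_p$. By ($*$), the sets $F_1,\ldots,F_r$ have no common point. By the KKM lemma, they do not cover $\Lambda_r$.

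Take $\tau$ outside their union, and a minimizer $\theta$ of $\Phi_\tau$. Each $\theta_p$ has at most two nonzero entries. Since $R_\tau(\lambda,\ldots,\lambda)=0$, we have $\Phi_\tau(\theta)\le\gamma+r\eps$. Therefore
\[
\sum_{p,\nu}\theta_{p\nu}c_{p\nu}(\tau)\le\gamma+r\eps,\qquad
|R_\tau(\theta)|^2\le2\eps\big(\gamma+r\eps+\max_\nu\|c_\nu\|_\infty\big).
\]
Let $\eps\to0$ and take a convergent subsequence of $(\tau,\theta)$. The condition on the supports is closed, so the limit has the required properties.
\end{proof}

The second step adapts the repeated halving argument of \cite{SW85} to a varying proportion and a cost.

\begin{lem}\label{lem:halve}
Fix a partition of $[0,1]$ into finitely many intervals. For a step function $v$, let $J(v)$ count its jumps in the interiors of these intervals. Let $\alpha:[0,1]\to[0,1]$ be constant on each interval, and let $a:[0,1]\to\re^r$ and $c:[0,1]\to\re$ be integrable. Then there is a step function $v$ with values in $\{0,1\}$ such that
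\[
\int(v-\alpha)a=0,\qquad\int(v-\alpha)c+J(v)\le2r.
\]
\end{lem}

\begin{proof}
First let the values of $\alpha$ be multiples of $2^{-s}$. We use induction on $s$, and ignore values at endpoints. For $s=0$, take $v=\alpha$. For $s\ge1$, let $g$ be $1$ where $\alpha>1/2$ and $0$ elsewhere. The induction hypothesis applies to $\alpha'=2\alpha-g$ and gives a function $v'$. By the Hobby--Rice theorem, there is a $\pm1$-valued $\sigma$ with $\sw(\sigma)\le r$ and $\int\sigma(v'-g)a=0$. Put
\[
v_\pm\coloneqq\tfrac12(v'+g)\pm\tfrac12\sigma(v'-g).
\]
At each point, one of $v_+,v_-$ equals $v'$ and the other equals $g$. Both satisfy $\int(v_\pm-\alpha)a=0$. Since $J(g)=0$, we have $J(v_+)+J(v_-)\le J(v')+2r$. The average of the two numbers $\int(v_\pm-\alpha)c+J(v_\pm)$ is thus at most
\[
\tfrac12\Big(\int(v'-\alpha')c+J(v')\Big)+r\le2r.
\]
One of $v_+,v_-$ completes the induction.

For general $\alpha$, approximate its values by dyadic numbers. The resulting functions satisfy $J(v)\le2r+\int|c|$. Along a subsequence, they have the same sequence of values and their jump points converge. The limit is a step function, the integrals converge, and $J$ does not increase in the limit.
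\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:switch}]
Dividing the $c_\nu$ by $\rho$, we may assume $\rho=1$. Take as a new time variable the normalized primitive of the positive integrable function $\exp(-|t|)+\sum_\nu(|a_\nu(t)|+|c_\nu(t)|)$. This preserves the number of switches and reduces the theorem to bounded data on $[0,1]$.

Apply Lemma~\ref{lem:two}. Say that $\theta_p$ puts weight $\alpha_p$ on $\nu_p$ and weight $1-\alpha_p$ on $\nu_p'$. Apply Lemma~\ref{lem:halve} with
\[
\alpha=\alpha_p,\qquad a=a_{\nu_p}-a_{\nu_p'},\qquad c=c_{\nu_p}-c_{\nu_p'}\qquad\text{on }I_p.
\]
On $I_p$, let $u=\nu_p$ where $v=1$ and $u=\nu_p'$ where $v=0$. Then $\sw(u)\le J(v)+r-1$. Adding the conclusions of the two lemmas gives \eqref{eq:sw1} and \eqref{eq:sw2}. The last assertion is the case $c_\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
It suffices to treat $\rho>0$. After removing linear parts, we can write $f(x)=q^Tx+\sum_if_i(x)$, where each $f_i$ varies by at most $\delta_i$ on $X$.

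The blocks outside $Z$ that contain a given variable form a clique. Assign the variable to a bag containing this clique, and renumber the variables in the order of their bags. If $i\notin Z$ and $\min\Dt_i\le j\le\max\Dt_i$, then $i$ belongs to the bag of $j$. Hence
\begin{equation}\label{eq:load}
\sum_{i\notin Z:\ \min\Dt_i\le j\le\max\Dt_i}\delta_i\ \le\ \rho\qquad\text{for all }j\in[n].
\end{equation}
Take the mixture \eqref{eq:mix}. On $T=[0,n)$, define
\[
a_\nu(t)=M_jx_j^\nu,\qquad c_\nu(t)=q_jx_j^\nu+\sum_{i\notin Z:\ \min\Dt_i=j}f_i(x^\nu)\qquad\text{for }t\in[j-1,j).
\]
Let $u$ be given by Theorem~\ref{thm:switch}, and put $x_j\coloneqq\int_{j-1}^jx_j^{u(t)}\,dt$. Then $x\in X$, and $Mx=M\bar x$ by \eqref{eq:sw1}. So $x\in K$.

Let $i\notin Z$. Its contribution to $\int c_{u(t)}(t)\,dt$ is an average of values of $f_i$ on $X$, and so is at least $f_i(x)-\delta_i$. It equals $f_i(x)$ if $u$ has no switch in $(\min\Dt_i-1,\max\Dt_i)$. A switch in $[j-1,j)$ lies in this interval only if $\min\Dt_i\le j\le\max\Dt_i$. By \eqref{eq:load} and \eqref{eq:sw2},
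\begin{align*}
q^Tx+\sum_{i\notin Z}f_i(x)&\le\int_Tc_{u(t)}(t)\,dt+\rho\,\sw(u)\\
&\le\sum_\nu\lambda_\nu\Big(q^Tx^\nu+\sum_{i\notin Z}f_i(x^\nu)\Big)+(3r-1)\rho.
\end{align*}
For $i\in Z$, we have $f_i(x)\le\sum_\nu\lambda_\nu f_i(x^\nu)+\delta_i$. Summing and using \eqref{eq:mix} proves the theorem.
\end{proof}

\begin{rmk}
For fixed $r$, a nearly as good feasible point can be computed from the mixture \eqref{eq:mix} and the path decomposition. Treat the cost as one more equation. Then there is a solution $u$ with at most $3r+2$ switches. Once the successive values of $u$ and the unit intervals containing its switches are chosen, the switching times solve a linear feasibility problem. So $(n(r+1))^{O(r)}$ linear programs yield a point that meets the bound of Theorem~\ref{thm:gap} with $3r+2$ in place of $3r-1$.
\end{rmk}

\section{Nearly convex blocks}\label{sec:smooth}

For convex blocks the gap is zero; compare \cite[Theorem~4.1]{ZZNT26}. Theorem~\ref{thm:gap} does not detect this. For banded patterns, we obtain a bound that does, by spreading each switch over many variables. The length of the transition is chosen as in the gradient theory of phase transitions \cite{Mod87}.

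\begin{thm}\label{thm:smooth}
Suppose $\Dt_i\subseteq\{i,\ldots,i+w-1\}$ for all $i$. Let $0\le\mu\le L$, and suppose each $f_i$ is twice continuously differentiable with
\[
-\mu I\preceq\nabla^2f_i\preceq LI\qquad\text{on }[-\tfrac12,\tfrac32]^{\Dt_i}.
\]
Then $f_{min}-f_{lag}\le6(3r-1)\,w^2\sqrt{\mu L}$.
\end{thm}

\begin{proof}
Increasing $\mu$ and $L$ slightly, we may assume $\mu>0$. Put
\[
\eps=\sqrt{\mu/L}\le1,\qquad\ell=2w/\eps,\qquad\kappa(t)=\frac{\exp(-|t|/\ell)}{2\ell}.
\]
Take the mixture \eqref{eq:mix}. On $T=\re$, define $a_\nu(t)=\sum_j\kappa(t-j)M_jx_j^\nu$ and
\[
c_\nu(t)=\sum_i\Big(\kappa(t-i)f_i(x^\nu)+\sum_{j\in\Dt_i}\big(\kappa(t-j)-\kappa(t-i)\big)(x_j^\nu-\tfrac12)\,\partial_jf_i(x^\nu)\Big).
\]
Since $\int\kappa=1$, we have $\int a_\nu=Mx^\nu$ and $\int c_\nu=f(x^\nu)$. Apply Theorem~\ref{thm:switch} with $\rho=6w^2\sqrt{\mu L}$, and put
\[
\theta_\nu(j)\coloneqq\int_{\{u=\nu\}}\kappa(t-j)\,dt,\qquad x_j\coloneqq\sum_\nu\theta_\nu(j)x_j^\nu.
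\]
Then $x\in X$ and $Mx=M\bar x$, so $x\in K$. By \eqref{eq:sw2}, it remains to show
\begin{equation}\label{eq:goal}
f(x)\le\int c_{u(t)}(t)\,dt+\rho\,\sw(u).
\end{equation}

Fix a block $i$, and discard the indices $\nu$ that $u$ does not take. Write $\theta_\nu=\theta_\nu(i)$, $\nu_0=u(i)$ and $\zeta_i=1-\theta_{\nu_0}$. For $j\in\Dt_i$, write $\theta_\nu(j)=(1+\eps_{\nu j})\theta_\nu$. The form of $\kappa$ gives $|\eps_{\nu j}|\le\exp(w/\ell)-1\le\eps$. Since $\sum_\nu\theta_\nu\eps_{\nu j}=0$, we have $|\theta_{\nu_0}\eps_{\nu_0j}|\le\eps\zeta_i$. It follows that
\begin{equation}\label{eq:fisher}
\sum_\nu\theta_\nu\eps_{\nu j}^2\le2\eps^2\zeta_i.
\end{equation}
Define points $p^\nu\in[-\frac12,\frac32]^{\Dt_i}$ by $p_j^\nu=x_j^\nu+\eps_{\nu j}(x_j^\nu-\frac12)$. Then $x_{\Dt_i}=\sum_\nu\theta_\nu p^\nu$. The function $f_i(\cdot)+\frac\mu2|\cdot-p^{\nu_0}|^2$ is convex on this cube, so
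\[
f_i(x)\le\sum_\nu\theta_\nu f_i(p^\nu)+\frac\mu2\sum_\nu\theta_\nu|p^\nu-p^{\nu_0}|^2\le\sum_\nu\theta_\nu f_i(p^\nu)+2\mu w\zeta_i.
\]
By Taylor's formula at $x^\nu$ and by \eqref{eq:fisher},
\[
\sum_\nu\theta_\nu f_i(p^\nu)\le\sum_\nu\theta_\nu\Big(f_i(x^\nu)+\sum_{j\in\Dt_i}\eps_{\nu j}(x_j^\nu-\tfrac12)\,\partial_jf_i(x^\nu)\Big)+\frac{L\eps^2}{4}w\zeta_i.
\]
The sum on the right is exactly the contribution of block $i$ to $\int c_{u(t)}(t)\,dt$. As $L\eps^2=\mu$, we get
\[
f(x)\le\int c_{u(t)}(t)\,dt+\tfrac94\mu w\sum_i\zeta_i.
\]
If $u(t)\ne u(i)$, some switch $s$ lies between $t$ and $i$, endpoints included. Thus $\zeta_i\le\sum_s\frac12\exp(-|s-i|/\ell)$, where $s$ runs over the switches. Summing over $i$ and using $\ell\ge2$ gives
\[
\sum_i\zeta_i\le(\ell+\tfrac12)\sw(u)\le\tfrac54\ell\,\sw(u).
\]
Finally, $\frac{45}{16}\mu w\ell=\frac{45}{8}w^2\sqrt{\mu L}\le\rho$. This proves \eqref{eq:goal}.
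\end{proof}

\section{The worst-case gap of a pattern}\label{sec:worst}

In this section, we show that the quantity $\Pi_r(H)$ in \eqref{eq:Pi} also bounds the worst-case gap from below.

\begin{thm}\label{thm:worst}
For every pattern $\Dt$ with block graph $H$, and every $r\ge1$,
\begin{equation}\label{eq:worst}
\frac{\Pi_r(H)}{\min\{13\,\tw(H),\ 8(1+\log_2m)\}}\ \le\ \Gamma_r(\Dt)\ \le\ 3\,\Pi_r(H).
\end{equation}
Moreover, $\Gamma_1(\Dt)\ge\frac17\sqrt{\pw(H)}$.
\end{thm}

\begin{cor}\label{cor:iff}
For a class of patterns, the following are equivalent:
\begin{enumerate}
\item[(i)] the block graphs have bounded pathwidth;
\item[(ii)] $\Gamma_r(\Dt)/r$ is bounded over the class and over all $r\ge1$;
\item[(iii)] $\Gamma_1(\Dt)$ is bounded over the class.
\end{enumerate}
\end{cor}

The corollary follows at once from the theorem. We remark that if $\Dt$ has the RIP and each block meets fewer than $s$ others, then $\tw(H)\le s$. To see this, use the tree from the RIP and let the bag at $i$ consist of all blocks that meet $\Dt_i$. For such patterns, the worst limiting error of \eqref{eq:sos} lies between $\Pi_r(H)/(13s)$ and $3\Pi_r(H)$.

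We first compare $\Gamma_r(\Dt)$ with a number that involves no objective function.

\begin{defi}
A point $x\in X$ {\it splits} the block $i$ if $x_{\Dt_i}\notin\{\zero,\one\}$. The {\it halving number} $h_r(\Dt)$ is the least $h$ such that, for every $M\in\re^{r\times n}$, some $x\in X$ with $Mx=\frac12M\one$ splits at most $h$ blocks.
\end{defi}

\begin{prop}\label{prop:halving}
For every pattern, $h_r(\Dt)\le\Gamma_r(\Dt)\le2\lceil\log_2(r+1)\rceil\,h_r(\Dt)$.
\end{prop}

\begin{proof}
Write $h=h_r(\Dt)$. Choose $M$ such that every point of $K=\{x\in X:Mx=\frac12M\one\}$ splits at least $h$ blocks. For $s>0$, let
\[
f_i(x)=\min\big\{1,\ s\cdot\operatorname{dist}(x_{\Dt_i},\{\zero,\one\})\big\}.
\]
The equal mixture of $\zero$ and $\one$ shows that $f_{lag}=0$. Let $s\to\infty$ along a sequence for which minimizers converge. Each block split by the limit point eventually contributes $1$, so $f_{min}\ge h$ for some $s$. Bernstein polynomials approximate these $f_i$ uniformly and have values in $[0,1]$. Both $f_{min}$ and $f_{lag}$ are continuous under uniform convergence. Hence $\Gamma_r(\Dt)\ge h$.

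For the upper bound, take any problem with $0\le f_i\le1$. The function $V(z)=\min\{f(x):x\in X,\,Mx=z\}$ is lower semicontinuous on $MX$. Let $x',x''$ attain $V(z'),V(z'')$. Apply the definition of $h$ to the matrix $M\operatorname{diag}(x'-x'')$, and let $\xi\in X$ be the resulting point. Put
\[
x_j^+=\xi_jx_j'+(1-\xi_j)x_j'',\qquad x_j^-=(1-\xi_j)x_j'+\xi_jx_j''.
\]
Then $Mx^\pm=\frac12(z'+z'')$. On every block that $\xi$ does not split, the pair $x^+,x^-$ agrees with $x',x''$ in some order. Therefore
\[
V\big(\tfrac12(z'+z'')\big)\le\tfrac12\big(V(z')+V(z'')\big)+h.
\]
The rest is the usual stability argument for midpoint convexity \cite{NN93}. Let
\[
E(\alpha)=V(\alpha z'+(1-\alpha)z'')-\alpha V(z')-(1-\alpha)V(z'').
\]
Then $E(0)=E(1)=0$, and both $E(\alpha/2)$ and $E((1+\alpha)/2)$ are at most $E(\alpha)/2+h$. So $E\le2h$ at dyadic points, and everywhere by lower semicontinuity. Now merge the at most $r+1$ points $Mx^\nu$ from \eqref{eq:mix} in pairs, in $\lceil\log_2(r+1)\rceil$ rounds. This gives $f_{min}\le V(M\bar x)\le f_{lag}+2h\lceil\log_2(r+1)\rceil$.
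\end{proof}

Let $G$ be a nonempty graph and $\omega$ a probability measure on its vertices. A vertex set $Z$ {\it bisects} $\omega$ if the other vertices can be divided into sets $U,W$, with no edge between them, such that $\omega(U)\le\frac12$ and $\omega(W)\le\frac12$. Let $\beta(G)$ be the least $s$ such that every $\omega$ is bisected by at most $s$ vertices. A point mass shows that $\beta(G)\ge1$.

\begin{lem}\label{lem:pack}
If $G_1,\ldots,G_s$ are vertex-disjoint nonempty subgraphs of $H$ and $s\le r$, then $\beta(G_1)+\cdots+\beta(G_s)\le\Gamma_r(\Dt)$.
\end{lem}

\begin{proof}
On $G_l$, choose a measure $\omega_l$ that cannot be bisected by fewer than $\beta(G_l)$ vertices. Choose a variable $j(i)\in\Dt_i$ for each block. Consider the equations
\[
\sum_{i\in G_l}\omega_l(i)\,x_{j(i)}=\tfrac12,\qquad l=1,\ldots,s.
\]
After adding zero rows, they have the form $Mx=\frac12M\one$ with $M\in\re^{r\times n}$. Let $x\in X$ be a solution. Let $U$ and $W$ be the sets of blocks on which $x$ equals $\one$ and $\zero$, respectively. No edge of $H$ joins them, and the equations give $\omega_l(U),\omega_l(W)\le\frac12$. So the split blocks in $G_l$ bisect $\omega_l$. Hence $h_r(\Dt)\ge\sum_l\beta(G_l)$, and Proposition~\ref{prop:halving} applies.
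\end{proof}

\begin{lem}\label{lem:beta}
Every nonempty graph satisfies $\tw(G)\le4\beta(G)$ and $\pw(G)\le12\,\tw(G)\beta(G)$.
\end{lem}

\begin{proof}
The first inequality follows from (G2), using uniform measures on vertex sets.

Next, $\beta(G')\le\beta(G)$ whenever $G'$ is a minor of $G$. Indeed, the vertices of $G'$ correspond to disjoint connected sets in $G$. Put the mass of each vertex of $G'$ on one vertex of its set, and bisect the resulting measure by a set $Z$. Each connected set that avoids $Z$ lies on one side. So the vertices of $G'$ whose sets meet $Z$ bisect the original measure.

We now show that the complete ternary tree of depth $D$ has $\beta\ge D/4$. The proof counts ternary digits, as is usual for isoperimetric problems on trees. Let $\omega$ be uniform on the $3^D$ leaves, and let $Z$ bisect it with sides $U,W$. Define
\[
\psi(y)\coloneqq\sum_{j=0}^{D-1}\operatorname{dist}(3^jy,\mathbb{Z}).
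\]
This function is even, subadditive and $1$-periodic. We have $\psi(\frac12)=D/2$. Also $\psi(y)\le\frac12$ if $y=3^{-l}$ for an integer $l\ge1$, or if $0\le y\le3^{-D}$.

The indicator of $U$ is its value at the root plus a signed sum of indicators of subtrees, with one term for each edge between $U$ and $Z$. So $\omega(U)$ is an integer plus one term $\pm3^{-l}$ for each such edge. Moreover, $0\le\frac12-\omega(U)\le\omega(Z)$. Thus $\frac12-\omega(U)$ is a sum of numbers in $[0,3^{-D}]$, one for each leaf in $Z$. Inner vertices have degree at most four and leaves have degree one, so there are at most $4|Z|$ terms in total. Applying $\psi$ gives $D/2\le2|Z|$, as claimed.

Write $\beta=\beta(G)$. A complete binary tree of height $8\beta+3$ has the ternary tree of depth $4\beta+1$ as a minor. So $G$ contains no subdivision of it. By (G4), $\pw(G)\le\tw(G)(8\beta+2)+2\le12\,\tw(G)\beta$.
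\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
The upper bound follows from Theorem~\ref{thm:gap} with all $\delta_i=1$. Lemmas~\ref{lem:pack} and \ref{lem:beta} give $\pw(H)\le48\beta(H)^2\le49\,\Gamma_1(\Dt)^2$, which is the last assertion. Write $\Gamma=\Gamma_r(\Dt)$. Applying Lemma~\ref{lem:pack} to single vertices gives $\Gamma\ge\min\{r,m\}$. If $r>m$, then $\Pi_r(H)\le m\le\Gamma$. So we may assume $r\le m$, and hence $r\le\Gamma$.

By Lemma~\ref{lem:pack}, there are no $r$ disjoint connected subgraphs with $\beta>\Gamma/r$. By (G3), a set $Z$ with $|Z|\le r\,\tw(H)$ meets all such subgraphs. Every component of $H-Z$ has $\beta\le\Gamma/r$, so Lemma~\ref{lem:beta} gives $\pw(H-Z)\le12\,\tw(H)\Gamma/r$. Therefore $\Pi_r(H)\le13\,\tw(H)\Gamma$.

For the other lower bound, call a subgraph $G$ {\it heavy} if $\tw(G)>4\Gamma/r$. By Lemmas~\ref{lem:pack} and \ref{lem:beta}, a family of disjoint heavy subgraphs has fewer than $r$ members, and their values of $\tw$ sum to at most $4\Gamma$. Starting from $H$, delete from each heavy component a set as in (G1), and repeat. Each round deletes at most $4\Gamma$ vertices and at least halves the size of the largest heavy component. After at most $1+\log_2m$ rounds, no component is heavy. The deleted set $Z$ has $|Z|\le4\Gamma(1+\log_2m)$, and (G1) gives $\pw(H-Z)\le(4\Gamma/r)(1+\log_2m)$. Therefore $\Pi_r(H)\le8\Gamma(1+\log_2m)$.
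\end{proof}

\section{Examples}\label{sec:ex}

\begin{Example}\label{ex:two}
The factor $3r-1$ in Theorem~\ref{thm:gap} cannot be replaced by a number smaller than $2r$. Fix $w\ge2$. For $2-w\le i\le n$, let $\Dt_i=\{i,\ldots,i+w-1\}\cap[n]$. Given $x\in X$, let $\xi_j\in\{0,1\}$ be independent with mean $x_j$ for $j\in[n]$, and put $\xi_j=0$ for $j\notin[n]$. Let $f_i(x)$ be the probability that $\xi_i,\ldots,\xi_{i+w-1}$ are not all equal. This is a multilinear polynomial in $x_{\Dt_i}$ with values in $[0,1]$. The bags $\{i:j\in\Dt_i\}$ show that Theorem~\ref{thm:gap} applies with $\rho=w$ and $Z=\emptyset$.

Impose the constraint $\sum_jx_j=\sqrt n$, and let $n\to\infty$. We have $f(\zero)=0$ and $f(\one)=2(w-1)$, so $f_{lag}\le2(w-1)/\sqrt n$. For feasible $x$, the sum $\sum_j\xi_j$ has mean $\sqrt n$ and variance at most $\sqrt n$. So it is at least $w$ with probability $1-o(1)$, uniformly in $x$. In that event, $w-1$ windows contain the first one and the zero before it. Another $w-1$ windows contain the last one and the zero after it. Hence the gap is at least $2(w-1)-o(1)$.

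Taking $r$ disjoint copies gives a gap of at least $2r(w-1)-o(1)$, still with $\rho=w$. Now let $w\to\infty$.
\end{Example}

\begin{Example}\label{ex:wall}
The order $r\sqrt{\mu L}$ in Theorem~\ref{thm:smooth} is attained by quadratics on a chain. Let $0<\mu\le L$, $\Dt_i=\{i,i+1\}$ and
\[
f_i(x)=\tfrac L4(x_i-x_{i+1})^2+\tfrac\mu4x_i(1-x_i).
\]
Divide the variables into $r$ long consecutive segments, and require the mean on each segment to be $\frac12$. The equal mixture of $\zero$ and $\one$ gives $f_{lag}=0$.

Consider one segment of a feasible point. Suppose it has no entry $\le\frac14$, or no entry $\ge\frac34$. Then at least half of its entries lie in $(\frac14,\frac34)$, and its cost tends to infinity with its length. Otherwise, it contains an entry $\le\frac14$ and an entry $\ge\frac34$ at some distance $s$, with all entries between them in $(\frac14,\frac34)$. Its cost is then at least
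\[
\frac{L}{16s}+\frac{3\mu(s-1)}{64}\ \ge\ \Big(\frac{\sqrt3}{16}-\frac3{64}\Big)\sqrt{\mu L}\ \ge\ \frac{\sqrt{\mu L}}{20}.
\]
So the gap is at least $r\sqrt{\mu L}/20$ for long segments. Each $f_i$ is within $\mu/16$ of a convex function on $X$, whatever $L$ is. Thus the Aubin--Ekeland estimate, which involves only the nonconvexity of the blocks, fails for chains with any constant.
\end{Example}

\begin{Example}\label{ex:table}
Table~\ref{tab} gives the order of $\Gamma_r(\Dt)$ for four block graphs with $m$ vertices. The implied constants are absolute. Every graph is a block graph: take one variable for each vertex and each edge, and let a block consist of a vertex and its edges. For a tree, this pattern has the RIP.

\begin{table}[htbp]
\caption{The worst-case gap for $1\le r\le m$.}\label{tab}
\centering
\begin{tabular}{lcccc}
\toprule
$H$ & path & complete binary tree & square grid & complete graph\\
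\midrule
$\Gamma_r(\Dt)$ & $\Theta(r)$ & $\Theta(r\log(2m/r))$ & $\Theta(\sqrt{rm})$ & $\Theta(m)$\\
\bottomrule
\end{tabular}
\end{table}

The upper bounds come from \eqref{eq:worst}, and the lower bounds from Lemma~\ref{lem:pack}. For the path, use $\pw(H)\le2$ and $r$ single vertices. For the binary tree, delete the top $\lfloor\log_2r\rfloor$ levels, which have fewer than $r$ vertices. This leaves between $r/2$ and $r$ subtrees, each with $\Theta(\log(2m/r))$ levels. In each subtree, $\pw$ is at most the number of levels, and $\beta$ is at least a constant times that number by the proof of Lemma~\ref{lem:beta}.

For the grid, put $s=\lfloor\sqrt r\rfloor$. Deleting $s$ evenly spaced rows and $s$ evenly spaced columns leaves a graph with $\pw=O(\sqrt m/s)$. In the other direction, there are $s^2$ disjoint subgrids with $4\beta\ge\tw\ge\lfloor\sqrt m/s\rfloor$. For the complete graph, $\Pi_r(H)\le m=\tw(H)\le4\beta(H)$. The last case includes the pattern $\Dt_i=\{1,i+1\}$ of \cite[Example~5.5]{ZZNT26}, which has the RIP and blocks of size two.
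\end{Example}

\section{Conclusions}\label{sec:con}

Dualizing $r$ dense linear constraints in a nonconvex sparse problem costs $O(r)$, uniformly in the size of the problem, exactly when the block graphs have bounded pathwidth. For bounded treewidth, the worst-case cost has order $\Pi_r(H)$. For nearly convex problems of fixed bandwidth, it has order $r\sqrt{\mu L}$. Under the RIP, these are the worst limiting errors of the sparse Moment-SOS relaxations \eqref{eq:sos}.

We leave two questions open. For $r\ge2$, the best factor in Theorem~\ref{thm:gap} lies between $2r$ and $3r-1$. For unbounded treewidth, we do not know whether the denominator in \eqref{eq:worst} can be replaced by an absolute constant.

\end{document}
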